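\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\G}{\mathcal{G}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\|#1\right\|}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Finite-sample consensus hopping as a gradient method\\ and its sharp rate of ascent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Roith, Bungert and Wacker observed that natural evolution strategies (NES) and mean-field consensus hopping (CH) both follow the gradient of a smoothed objective. With $N$ particles this remains true on average for NES, whereas CH acquires a bias of order $1/N$. We ask how fast this bias can drive the objective in the wrong direction in the long run, when the noise scale is fixed and the step sizes decay. Treating the bias as an error gives a rate of ascent of at most $O(N^{-2})$. We prove that the worst-case rate over Lipschitz objectives is $\Theta(\beta^{10}/N^{6})$, where $\beta\le1$ is the product of inverse temperature, noise scale and Lipschitz constant. This holds with absolute constants for every $N\ge2$ and in every dimension $d\ge2$. The reason is an integrating factor: up to an error of order $\beta^5/N^3$, CH is a time-changed gradient descent on an explicit potential, whose leading correction is the inverse effective sample size. No other potential achieves a smaller order. Antithetic sampling, the usual choice in closed-box attacks, destroys part of this structure, and the sharp rate becomes $\Theta(\beta^{6}/N^{4})$.

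\par\vskip\baselineskip\noindent
\textbf{Keywords}: consensus hopping, evolution strategies, self-normalized importance sampling, antithetic sampling, gradient-free optimization\\
\textbf{AMS Subject Classification}: 65K10, 90C56, 62L20, 65C05
\end{abstract}

\section{Introduction}

\subsection{Consensus hopping and evolution strategies}

We consider the minimization of a Lipschitz function $f:\R^d\to\R$ of which only values are available, such as the negative loss in a closed-box adversarial attack. Consensus hopping \cite{riedl} is derived from consensus-based optimization \cite{pinnau}. It samples $N\ge2$ particles around the current point and moves towards their weighted mean. For an inverse temperature $\alpha>0$, a noise scale $\sigma>0$ and deterministic step sizes $\eta_k>0$, it reads
\begin{align}\label{eq:CH}\tag{CH}
x_{k+1}=x_k+\eta_k\sigma g_k,\qquad
g_k:=\sum_{n=1}^Np_k^{(n)}\xi_k^{(n)},\qquad
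p_k^{(n)}:=\frac{\exp(-\alpha f(x_k+\sigma\xi_k^{(n)}))}{\sum_{m=1}^N\exp(-\alpha f(x_k+\sigma\xi_k^{(m)}))}.
\end{align}
The directions $\xi_k^{(n)}\sim\mathcal N(0,\mathbb I)$ are drawn afresh in every iteration. Under \emph{independent sampling} they are independent. Under \emph{antithetic sampling} $N$ is even and they form $N/2$ independent pairs $(\xi,-\xi)$. The original scheme has independent sampling and $\eta_k=1$. Roith, Bungert and Wacker \cite{rbw} use it for closed-box attacks with fixed $\alpha$ and $\sigma$, decreasing step sizes and antithetic sampling, following \cite{ilyas}. The same update appears in model predictive path integral control \cite{williams} and in zeroth-order proximal point methods \cite{osher,naldi}.

Replacing $f$ by $\alpha f(\sigma\,\cdot)$ and $x_k$ by $x_k/\sigma$, we assume from now on that $\alpha=\sigma=1$. The objective is then $\beta$-Lipschitz, where in the original units
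\[
\beta=\alpha\,\sigma\operatorname{Lip}(f).
\]
We call $b(x):=\E[g_k\mid x_k=x]$ the \emph{drift} and $t_K:=\sum_{k<K}\eta_k$ the elapsed time. Long-time statements are made under the usual condition
\begin{align}\label{eq:RM}
\sum_k\eta_k=\infty,\qquad \sum_k\eta_k^2<\infty.
\end{align}

The comparison of CH and Gaussian NES \cite{wierstra} in \cite{rbw} includes the following observation. The drift of NES, written for minimization, is $-\nabla\E f(x+\xi)$. The drift of CH converges for $N\to\infty$ to $-\nabla\Phi$, where
\[
\Phi(x):=-\log\E\exp(-f(x+\xi)),\qquad \xi\sim\mathcal N(0,\mathbb I).
\]
Both potentials stay within a bounded distance of $f$. Hence these methods may get stuck, but under \eqref{eq:RM} they cannot make $f$ grow at a positive rate.

\subsection{Finitely many particles}

For NES this argument is valid for every $N$. For CH it is not, because $g_k$ is a quotient of sample means. This leads to the question of the present work:
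\begin{center}
\emph{How large can the rate of ascent $\ \limsup_{K\to\infty}f(x_K)/t_K\ $ be for CH with $N$ particles?}
\end{center}
The rate of ascent does not refer to any potential. It therefore measures how far CH is from being a descent method for \emph{any} smoothing of $f$.

\paragraph{Finite-sample guarantees}
The stationarity result of \cite{rbw} concerns the mean-field schemes with shrinking noise, and finite $N$ is left open there. Global convergence of mean-field CH is proved in \cite{fornasier}. Finite-sample errors are studied in \cite{riedl,fornasier,haug,fiedler,naldi}. These works compare the particle scheme with its mean-field limit. The accuracy of such a comparison is limited by the bias of self-normalized importance sampling, which is of order $1/N$ \cite{agapiou}. In the theory of biased stochastic gradient methods the squared bias enters as an error floor, see, e.g., \cite{ajalloeian}. This gives $O(N^{-2})$ both for the squared gradient and for the rate of ascent, and we are not aware of a better bound for general non-convex objectives.

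\paragraph{Updates that are not gradients}
It is known that a sampled update need not be the gradient of any function. We refer to \cite{nota} for policy gradients and to \cite{patel,gao} for weights that depend on the whole batch. We do not claim this qualitative phenomenon as new. Our subject is its exact size for CH.

\subsection{Contribution and outline}

We determine the worst-case rate of ascent over all $\beta$-Lipschitz objectives. The following table is valid for $\beta\le1$, $N\ge2$ and $d\ge2$, with absolute constants. The powers of $N$ in the last two rows are sharp for every fixed $\beta>1$ as well.
\begin{center}
\begin{tabular}{lc}
\toprule
Method & Worst-case rate of ascent\\
\midrule
NES, and mean-field CH & $0$\\
CH, bound obtained from the size of the bias & $O(\beta^4/N^2)$\\
\midrule
CH with antithetic sampling & $\Theta(\beta^{6}/N^{4})$\\
CH with independent sampling & $\Theta(\beta^{10}/N^{6})$\\
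\bottomrule
\end{tabular}
\end{center}
The same two expressions are the sharp error floors for convergence to stationarity. The upper bounds are Theorem~\ref{thm:upper} and the lower bounds are Theorem~\ref{thm:lower}.

\paragraph{From the bias to a potential}
In Section~\ref{sec:gradient} we expand the drift in the central moments of the weights. For independent sampling we then divide by the probability that two draws from the weights select different particles. After this division, the terms of order $1/N$ and $1/N^2$ are exact gradients. Moment expansions of this kind are familiar from importance-weighted variational bounds \cite{nowozin}, and absorbing errors into a modified objective is the idea of backward error analysis \cite{barrett}. To our knowledge, the integrating factor and the order of the first obstruction are new.

\paragraph{From the obstruction to ascent}
In Section~\ref{sec:lower} we construct a smooth valley in the plane whose cross-section changes periodically. CH enters the valley from every starting point and climbs along it forever. For independent sampling the motion is driven by the area that the second and third moments of the weights enclose over one period. This resembles swimming by cyclic changes of shape \cite{shapere}.

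\section{Consensus hopping and gradient descent}\label{sec:gradient}

In this section $f$ is $\beta$-Lipschitz for an arbitrary $\beta>0$. We write $O(X)$ for a quantity whose norm is at most $Ce^{C\beta^2}X$ with an absolute constant $C$. In particular, all estimates are uniform in $f$, $x$, $d$ and $N$, and surplus powers of $\beta$ can be dropped. Matrices carry the operator norm and $\norm{\cdot}_p$ is the $L^p$ norm of a random variable. We set
\begin{align}\label{eq:delta}
\delta:=\begin{cases}\beta^5/N^3&\text{for independent sampling},\\ \beta^3/N^2&\text{for antithetic sampling}.\end{cases}
\end{align}

\subsection{Moments of the weights}

For fixed $x$ we define the centered relative weight and its moments by
\[
V=V(\xi):=e^{\Phi(x)-f(x+\xi)}-1,\qquad \mu_j(x):=\E V^j,\qquad m_j(x):=\frac{\mu_j(x)}{N^{j-1}}.
\]
Note that $\mu_0=1$ and $\mu_1=0$. Only finitely many exponents $p$ occur below, so we do not track the dependence on $p$.

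\begin{lemma}\label{lem:moments}
We have $-\beta^2/2\le\E\log(1+V)\le0$ and $\abs{\Phi-f}\le\beta\sqrt d+\beta^2/2$. For fixed $p$,
\begin{align}\label{eq:mom}
\norm{V}_p=O(\beta),\qquad \norm{(1+V)^{-1}}_p=O(1).
\end{align}
The functions $\Phi$ and $\mu_j$ are smooth, and for $1\le j\le5$,
\begin{align}\label{eq:score}
\E[\xi V^j]=\nabla\mu_j-j(\mu_j+\mu_{j-1})\nabla\Phi .
\end{align}
Moreover, $\nabla\Phi$ and $\nabla^2\Phi$ are $O(\beta)$, while $\mu_j$, $\nabla\mu_j$ and $\nabla^2\mu_j$ are $O(\beta^j)$.
\end{lemma}

\begin{proof}
The variable $Y:=\log(1+V)$ is a $\beta$-Lipschitz function of $\xi$. Gaussian concentration \cite[Thm.~5.5]{blm} states that $\E e^{t(Y-\E Y)}\le e^{t^2\beta^2/2}$ for all $t\in\R$. Since $\E e^Y=1$, this and Jensen's inequality give $-\beta^2/2\le\E Y\le0$. The bound on $\Phi-f$ follows from $\E Y=\Phi(x)-\E f(x+\xi)$. The bounds \eqref{eq:mom} follow from $\abs V\le\abs Ye^{\abs Y}$ and $(1+V)^{-1}=e^{-Y}$.

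Write the expectations as integrals over $y=x+\xi$. Differentiation in $x$ at fixed $y$ multiplies the Gaussian density by $\xi$ and turns $V$ into $(1+V)\nabla\Phi$. This proves \eqref{eq:score}, whose case $j=1$ is $\nabla\Phi=-\E[\xi V]$. In the same way, the Jacobian of $\E[\xi V^j]$ equals
\[
\E[(\xi\xi^\top-\mathbb I)V^j]+j\,\E[\xi(V^j+V^{j-1})]\,\nabla\Phi^\top .
\]
Testing with unit vectors and using the Cauchy--Schwarz inequality, every square-integrable scalar random variable $Z$ satisfies
\begin{align}\label{eq:bessel}
\abs{\E[\xi Z]}\le\norm Z_2,\qquad \abs{\E[(\xi\xi^\top-\mathbb I)Z]}\le\sqrt2\norm Z_2 .
\end{align}
Together with \eqref{eq:mom} and \eqref{eq:score} this yields the bounds on the derivatives.
\end{proof}

We use two standard facts about averages. By convexity, an average of positive variables whose $p$-th negative moments are $O(1)$ has the same property. By the Marcinkiewicz--Zygmund inequality, a sum of $n$ independent copies of a centered vector $Z$ has $L^p$ norm at most $C_p\sqrt n\norm Z_p$ for $p\ge2$, with $C_p$ independent of the dimension.

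\subsection{An integrating factor for the drift}

\begin{proposition}\label{prop:iid}
For independent sampling let $\eps:=1/N$ and
\begin{align*}
a&:=1-\E\sum_{n=1}^N(p^{(n)})^2,\\
\Phi_N&:=\Phi+m_2-m_3+m_4-m_5+(2-3\eps)m_2^2-(6-10\eps)m_2m_3 .
\end{align*}
Then $\frac12e^{-\beta^2}\le a\le1$ and
\begin{align}\label{eq:iid}
\frac ba=-\nabla\Phi_N+m_2\nabla m_3+O\left(\frac{\beta^6}{N^3}\right).
\end{align}
\end{proposition}

\begin{proof}
Let $V_n:=V(\xi^{(n)})$. Lemma~\ref{lem:moments} and Jensen's inequality give $\E\log p^{(1)}\ge-\beta^2/2-\log N$. Another application of Jensen's inequality shows
\[
a=N(N-1)\,\E[p^{(1)}p^{(2)}]\ge(1-\eps)e^{-\beta^2}.
\]

\emph{Step 1: Expansion in one particle.} Write $\xi=\xi^{(1)}$, $V=V_1$ and
\[
U:=\eps\sum_{n=2}^NV_n,\qquad T:=1+U,\qquad \gamma_j:=\E\left[(T-\eps)T^{-j-1}\right].
\]
The variable $T$ is independent of $\xi$. Both $T$ and $T+\eps V$ are averages of $N$ terms of the form $1$ or $1+V_n$, so their negative moments are $O(1)$. Furthermore $\norm U_p=O(\sqrt\eps\beta)$. We have
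\[
Np^{(1)}=\frac{1+V}{T+\eps V}
=\frac1T+\sum_{j=1}^5(-\eps)^{j-1}V^j\frac{T-\eps}{T^{j+1}}-\frac{\eps^5V^6(T-\eps)}{T^6(T+\eps V)} .
\]
By symmetry $b=\E[\xi\,Np^{(1)}]$. Using \eqref{eq:bessel} and H\"older's inequality for the last term,
\begin{align}\label{eq:b1}
b=\sum_{j=1}^5(-\eps)^{j-1}\gamma_j\,\E[\xi V^j]+O(\eps^5\beta^6).
\end{align}
Similarly, $a=\E[Np^{(1)}(1-p^{(1)})]=\E[(1+V)(T-\eps)(T+\eps V)^{-2}]$. The Taylor polynomial of degree four of $(T+\eps V)^{-2}$ in $\eps V$ has an error of at most $6\abs{\eps V}^5\min\{T,T+\eps V\}^{-7}$. Hence
\begin{align}\label{eq:a1}
a=\sum_{j=1}^5(-\eps)^{j-1}j\gamma_j(\mu_j+\mu_{j-1})+O(\eps^5\beta^5).
\end{align}
When we insert \eqref{eq:score} into \eqref{eq:b1}, the coefficient of $-\nabla\Phi$ is exactly the sum in \eqref{eq:a1}. Since $\nabla\Phi=O(\beta)$, we obtain
\begin{align}\label{eq:b2}
\frac ba=-\nabla\Phi+\sum_{j=2}^5(-1)^{j-1}\frac{\gamma_j}{a}\nabla m_j+O(\eps^5\beta^6).
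\end{align}

\emph{Step 2: Expansion in the other particles.} We have $\E U=0$, $\E U^2=(1-\eps)m_2$ and $\E U^3=(1-\eps)m_3$. The cubic Taylor polynomial of $T^{-j}$ in $U$ has an error of at most $CU^4\min\{1,T\}^{-j-4}$ for $j\le6$, so
\[
\E T^{-j}=1+(1-\eps)\left[\binom{j+1}2m_2-\binom{j+2}3m_3\right]+O(\eps^2\beta^4).
\]
From $\gamma_j=\E T^{-j}-\eps\E T^{-j-1}$ we get, up to errors $O(\eps^2\beta^4)$,
\begin{align*}
\gamma_1/(1-\eps)&=1+(1-3\eps)m_2-(1-4\eps)m_3,\\
\gamma_2/(1-\eps)&=1+(3-6\eps)m_2-(4-10\eps)m_3,\\
\gamma_3/(1-\eps)&=1+(6-10\eps)m_2-(10-20\eps)m_3.
\end{align*}
Also $\gamma_j/(1-\eps)=1+O(\eps\beta^2)$ for all $j\le5$. Recall that $m_j$ and $\nabla m_j$ are $O(\eps^{j-1}\beta^j)$. Thus \eqref{eq:a1} gives
\[
\frac a{1-\eps}=\frac{\gamma_1}{1-\eps}-2m_2+3(m_3+\eps m_2)-4\eps m_3+O(\eps^2\beta^4)=1-m_2+2m_3+O(\eps^2\beta^4).
\]
As $1/a=O(1)$, multiplying out shows that
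\begin{align*}
\gamma_2/a&=1+(4-6\eps)m_2-(6-10\eps)m_3+O(\eps^2\beta^4),\\
\gamma_3/a&=1+(7-10\eps)m_2+O(\eps^2\beta^3),\\
\gamma_j/a&=1+O(\eps\beta^2),\qquad j=4,5.
\end{align*}

\emph{Step 3: Collecting gradients.} In \eqref{eq:b2}, each of these errors contributes $O(\eps^3\beta^6)$. Therefore
\begin{align*}
\frac ba={}&-\nabla(\Phi+m_2-m_3+m_4-m_5)-(4-6\eps)m_2\nabla m_2\\
&+(6-10\eps)m_3\nabla m_2+(7-10\eps)m_2\nabla m_3+O(\eps^3\beta^6).
\end{align*}
The two mixed terms add up to $(6-10\eps)\nabla(m_2m_3)+m_2\nabla m_3$, which proves \eqref{eq:iid}.
\end{proof}

Equation \eqref{eq:b2} explains the exponent three. Once the coefficient of $\nabla\Phi$ has been divided out, the only terms of order $1/N$ or $1/N^2$ are multiples of $\nabla m_2$, $m_2\nabla m_2$ and $\nabla m_3$. All of them are gradients. With antithetic sampling, the drift also depends on the joint law of the weights at opposite points, and an obstruction appears one order earlier.

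\begin{proposition}\label{prop:anti}
For antithetic sampling let $\eps:=2/N$. Denote by $S:=\frac12(V(\xi)+V(-\xi))$ and $D:=\frac12(V(\xi)-V(-\xi))$ the even and odd parts of $V$, and set
\[
a:=\left(1+\eps\mu_2-\eps(1-\eps)\E S^2\right)^{-1},\qquad \Phi_N:=\Phi+m_2 .
\]
Then $0<a\le1$, $1/a=O(1)$ and
\begin{align}\label{eq:anti}
\frac ba=-\nabla\Phi_N+\frac4{N^2}\E[\xi DS^2]+O\left(\frac{\beta^4}{N^2}\right).
\end{align}
\end{proposition}

\begin{proof}
Put $z:=1/a-1$. Since $\E S^2\le\mu_2$, we have $0\le z=O(\eps\beta^2)$. Let $S_2,\dots,S_{N/2}$ be independent copies of $S$, independent of $\xi$, and let $T:=1+\eps\sum_{n\ge2}S_n$. By symmetry between the pairs, and with the same remainder estimates as before,
\[
b=\E\left[\frac{\xi D}{T+\eps S}\right]
=\E[T^{-1}]\,\E[\xi D]-\eps\,\E[T^{-2}]\,\E[\xi DS]+\eps^2\,\E[T^{-3}]\,\E[\xi DS^2]+O(\eps^3\beta^4).
\]
As in Step 2 above, $\E T^{-1}=1+\eps(1-\eps)\E S^2+O(\eps^2\beta^3)$, while $\E T^{-2}$ and $\E T^{-3}$ are $1+O(\eps\beta^2)$. The odd part of $V^2$ is $2DS$, so \eqref{eq:score} gives $\E[\xi D]=-\nabla\Phi$ and $\E[\xi DS]=\frac12\nabla\mu_2-\mu_2\nabla\Phi$. Hence
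\[
b=-(1-z)\nabla\Phi-\nabla m_2+\eps^2\,\E[\xi DS^2]+O(\eps^2\beta^4).
\]
Multiplying by $1+z$ proves the claim.
\end{proof}

\begin{remark}
In both cases $\Phi_N=\Phi+m_2+O(\beta^3/N^2)$. In terms of the effective sample size $N_{\mathrm{eff}}(x):=N/(1+\mu_2(x))$ we have $m_2=1/N_{\mathrm{eff}}-1/N$. To leading order, a finite ensemble therefore adds the penalty $1/N_{\mathrm{eff}}$ to the mean-field potential.
\end{remark}

\subsection{Ascent and convergence to stationarity}

Both propositions have the form
\begin{align}\label{eq:form}
b=a\,(-\nabla\Phi_N+r),\qquad 0<a\le1,\qquad 1/a=O(1),\qquad r=O(\delta),
\end{align}
with $\delta$ from \eqref{eq:delta}. The standard descent argument now applies with $\delta$ in place of the bias.

\begin{theorem}\label{thm:upper}
Let $f:\R^d\to\R$ be $\beta$-Lipschitz and $x_0\in\R^d$. For either sampling rule, \eqref{eq:CH} has the following properties, where $C$ is an absolute constant.
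\begin{enumerate}
\item[(i)] Under \eqref{eq:RM}, almost surely
\[
\limsup_{K\to\infty}\frac{f(x_K)}{t_K}\le Ce^{C\beta^2}\delta^2 .
\]
\item[(ii)] If $f$ is bounded from below, then for arbitrary step sizes and every $K\ge1$,
\[
\frac1{t_K}\sum_{k<K}\eta_k\,\E\left[\abs{\nabla\Phi_N(x_k)}^2+\abs{b(x_k)}^2\right]
\le Ce^{C\beta^2}\left(\frac{\Phi_N(x_0)-\inf\Phi_N+\beta\left(\beta^2+\frac dN\right)\sum_{k<K}\eta_k^2}{t_K}+\delta^2\right).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:moments}, $\Phi_N-f$ is bounded and both $\nabla\Phi_N$ and $\nabla^2\Phi_N$ are $O(\beta)$. Given $x_k$, the vector $g_k$ is the quotient of $\frac1N\sum_n(1+V_n)\xi^{(n)}$ and $\frac1N\sum_n(1+V_n)$. The numerator is an average of $N$ or $N/2$ independent vectors with mean $-\nabla\Phi$ and $L^4$ norm $O(\sqrt d)$. The denominator has negative moments $O(1)$. Consequently
\begin{align}\label{eq:second}
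\E\left[\abs{g_k}^2\mid x_k\right]=O(\beta^2+d/N).
\end{align}
From \eqref{eq:form} and Young's inequality we get $\langle\nabla\Phi_N,b\rangle\le-\frac a2\abs{\nabla\Phi_N}^2+\frac12\abs r^2$. We expand $\Phi_N(x_{k+1})$ around $x_k$ and sum over $k<K$ to obtain
\begin{align}\label{eq:descent}
\Phi_N(x_K)+\frac12\sum_{k<K}\eta_ka(x_k)\abs{\nabla\Phi_N(x_k)}^2
\le\Phi_N(x_0)+O(\delta^2)\,t_K+M_K+O(\beta)\sum_{k<K}\eta_k^2\abs{g_k}^2,
\end{align}
where $M_K:=\sum_{k<K}\eta_k\langle\nabla\Phi_N(x_k),g_k-b(x_k)\rangle$ is a centered martingale.

Under \eqref{eq:RM}, the bound \eqref{eq:second} shows that $M_K$ is bounded in $L^2$ and that the last sum in \eqref{eq:descent} has bounded expectation. Both therefore converge almost surely, and dividing by $t_K\to\infty$ proves (i). For (ii) we take expectations in \eqref{eq:descent} and use $1/a=O(1)$ and $\abs b^2\le2\abs{\nabla\Phi_N}^2+2\abs r^2$.
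\end{proof}

\section{Objectives on which consensus hopping ascends}\label{sec:lower}

We now show that the explicit remainders in \eqref{eq:iid} and \eqref{eq:anti} can sustain a permanent motion. In this section $c$, $C$ and the constants in $O(\cdot)$ are absolute.

\begin{theorem}\label{thm:lower}
Let $0<\beta\le1$, $d\ge2$ and $N\ge2$, and fix one of the two sampling rules. There are a bounded smooth function $f_0:\R^d\to\R$ and a slope $s\ge c\delta$ such that $f_0$ and $f_s:=f_0+s\langle e_1,\cdot\rangle$ are $\beta$-Lipschitz, have $\beta$-Lipschitz gradients, and satisfy the following. For every starting point and all step sizes with \eqref{eq:RM}, almost surely
\begin{align*}
\liminf_{K\to\infty}\frac{f_s(x_K)}{t_K}&\ge c\delta^2&&\text{if \eqref{eq:CH} is applied to }f_s,\\
\liminf_{k\to\infty}\abs{b(x_k)}^2&\ge c\delta^2&&\text{if \eqref{eq:CH} is applied to }f_0 .
\end{align*}
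\end{theorem}

The first bound matches Theorem~\ref{thm:upper}\,(i). By Fatou's lemma, the second one shows that the floor $\delta^2$ in Theorem~\ref{thm:upper}\,(ii) cannot be lowered.

If $f$ depends only on two coordinates, these coordinates evolve on their own. It therefore suffices to treat $d=2$. We write points as $(t,y)$ and directions as $\xi=(\xi_1,\xi_2)$.

\subsection{A periodic valley}

Let $q_0(y):=e^{-y^2/2}-2^{-1/2}$, so that $\abs{q_0}\le1$ and $\E q_0(\xi_2)=0$. For $0<\theta\le1/4$ define
\[
q(t,y):=\begin{cases}
q_0(y)+\theta\left[q_0(y)\cos t+\left(q_0(y)^2-\E q_0(\xi_2)^2\right)\sin t\right]&\text{for independent sampling},\\[2pt]
q_0(y)\left[1+\theta(\sin t+\sin2t)\right]&\text{for antithetic sampling}.
\end{cases}
\]
In both cases $\E q(t,\xi_2)=0$ for every $t$. The derivative of $q$ with respect to $q_0$ is at least $1-3\theta>0$. Hence $q$ is even in $y$ and strictly decreasing in $\abs y$.

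Our weights $e^{-f}$ will be close to $1+\lambda q$ with a small $\lambda$. On the axis $y=0$, the first components of the two remainders are then described by the trigonometric polynomial
\[
h(t):=\begin{cases}v_2(t)v_3'(t)&\text{for independent sampling},\\ \E[\xi_1q_-q_+^2]&\text{for antithetic sampling},\end{cases}
\]
where $v_j(t):=\E q(t+\xi_1,\xi_2)^j$ and $q_\pm:=\frac12\left(q(t+\xi_1,\xi_2)\pm q(t-\xi_1,-\xi_2)\right)$. A derivative of a periodic function has mean zero. The next lemma thus shows that $h$ cannot be absorbed into a periodic potential.

\begin{lemma}\label{lem:area}
For a sufficiently small $\theta$, the mean $\bar h$ of $h$ over $[0,2\pi]$ is positive.
\end{lemma}

\begin{proof}
For independent sampling let $\Gamma$ be the covariance matrix of $(q_0(\xi_2),q_0(\xi_2)^2)$. It is positive definite, since $q_0(\xi_2)$ has a continuous distribution. Up to errors $O(\theta^2)$ in $C^1$,
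\begin{align*}
v_2&=\E q_0(\xi_2)^2+2\theta e^{-1/2}(\Gamma_{11}\cos t+\Gamma_{12}\sin t),\\
v_3&=\E q_0(\xi_2)^3+3\theta e^{-1/2}(\Gamma_{12}\cos t+\Gamma_{22}\sin t).
\end{align*}
The constant in $v_2$ does not contribute to $\bar h$, because $v_3'$ has mean zero. Therefore $\bar h=3e^{-1}\theta^2\det\Gamma+O(\theta^3)$.

For antithetic sampling we have
\begin{align*}
q_+&=q_0(\xi_2)\left[1+\theta(\sin t\cos\xi_1+\sin2t\cos2\xi_1)\right],\\
q_-&=\theta q_0(\xi_2)\left[\cos t\sin\xi_1+\cos2t\sin2\xi_1\right].
\end{align*}
In $q_-q_+^2$ only the products $2\cos t\sin t\sin2t$ and $\cos2t\sin^2t$ have a nonzero mean in $t$, namely $\frac12$ and $-\frac14$. The mean of $q_-q_+^2$ is therefore
\[
-\tfrac14\theta^3q_0(\xi_2)^3\sin^2\xi_1\sin2\xi_1=-\tfrac14\theta^3q_0(\xi_2)^3\left(\tfrac12\sin2\xi_1-\tfrac14\sin4\xi_1\right).
\]
Since $\E[\xi_1\sin\omega\xi_1]=\omega e^{-\omega^2/2}$, we get $\bar h=-\frac14\theta^3(e^{-2}-e^{-8})\,\E q_0(\xi_2)^3$. Finally, $\E e^{-j\xi_2^2/2}=(1+j)^{-1/2}$ gives $\E q_0(\xi_2)^3=\frac12+\frac1{\sqrt2}-\sqrt{\frac32}<0$.
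\end{proof}

We fix such a $\theta$. It does not depend on $N$ or $\beta$.

\subsection{Levelling the floor of the valley}

For the weight $1+\lambda q$, the potential $\Phi_N$ has barriers of order $\lambda^2/N$ along the axis. They are much larger than the remainder and would trap the iteration. We remove them by a correction that depends only on $t$. Set $\delta_\lambda:=\lambda^5/N^3$ for independent sampling and $\delta_\lambda:=4\lambda^3/N^2$ for antithetic sampling.

\begin{lemma}\label{lem:level}
There is an absolute constant $\lambda_0>0$ with the following property. For $0<\lambda\le\lambda_0$ and $N\ge2$ there is a trigonometric polynomial $u$ of degree at most $C$, with $\sup\abs u\le C\lambda^2/N$, such that the drift of
\[
f_0(t,y):=-\log\left(1+\lambda q(t,y)+u(t)\right)
\]
satisfies $b_1(t,0)\ge c\delta_\lambda$ for all $t\in\R$.
\end{lemma}

\begin{proof}
For periodic functions of $t$ we use the norm $\norm u:=\sup\abs u+\sup\abs{u'}$, which is submultiplicative and invariant under translations. Put $\nu:=\lambda^2/N$ and $\G u(t):=\E u(t+\xi_1)$. The operator $\G$ multiplies the $n$-th Fourier mode by $e^{-n^2/2}$. It thus has a bounded inverse on trigonometric polynomials of bounded degree.

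Consider any $u$ with $\norm u=O(\nu)$. For small $\lambda$, the function $f_0$ is well defined and $O(\lambda)$-Lipschitz. Since $\E q(t,\xi_2)=0$, on the axis we have
\begin{align}\label{eq:axis}
\Phi=-\log(1+\G u),\qquad
m_j=\frac{(1+\G u)^{-j}}{N^{j-1}}\,\E\left[\left(\lambda q(t+\xi_1,\xi_2)+u(t+\xi_1)-\G u(t)\right)^j\right].
\end{align}
In particular $\norm{\mu_j-\lambda^jv_j}=O(\lambda^{j+1})$. Likewise $S=\lambda q_++O(\lambda^2)$ and $D=\lambda q_-+O(\lambda^2)$, uniformly in $t$ and $\xi$. Propositions~\ref{prop:iid} and~\ref{prop:anti} give
\begin{align}\label{eq:axisdrift}
\frac{b_1}a(t,0)=-\partial_t\Phi_N(t,0)+\delta_\lambda h(t)+O(\lambda\delta_\lambda).
\end{align}
Fix a trigonometric polynomial $H$ with $H'=h-\bar h$. We will choose $u$ such that
\begin{align}\label{eq:goal}
\norm{\Phi_N(\cdot,0)-\delta_\lambda H}=O(\nu^3).
\end{align}
Since $\nu^3\le\lambda\delta_\lambda$, the right-hand side of \eqref{eq:axisdrift} then equals $\delta_\lambda(\bar h+O(\lambda))$. The claim follows from Lemma~\ref{lem:area} and $a\ge c$.

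For both sampling rules, $\Phi_N=\Phi+\Pi(m_2,\dots,m_5)$, where the polynomial $\Pi$ has bounded degree, bounded coefficients and no constant term. Let $\tilde m_j$ be obtained from \eqref{eq:axis} by replacing $(1+\G u)^{-j}$ with its quadratic Taylor polynomial in $\G u$, and define
\[
F(u):=\tfrac12(\G u)^2+\Pi(\tilde m_2,\dots,\tilde m_5)-\delta_\lambda H .
\]
Taylor's theorem gives
\begin{align}\label{eq:trunc}
\norm{\Phi_N(\cdot,0)-\delta_\lambda H-\left(F(u)-\G u\right)}=O(\nu^3).
\end{align}
If $u$ is a trigonometric polynomial, then so is $F(u)$, with a degree bounded in terms of the degree of $u$. Moreover,
\[
\norm{F(0)}=O(\nu),\qquad \norm{F(u)-F(\hat u)}=O(\lambda/N)\norm{u-\hat u}\quad\text{for }\norm u,\norm{\hat u}=O(\nu).
\]
Indeed, on such a ball $(\G u)^2$ has Lipschitz constant $O(\nu)$, and $\tilde m_j$ is bounded and has Lipschitz constant $O((\lambda/N)^{j-1})$.

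Starting from $u_0:=0$, define $u_{i+1}:=\G^{-1}F(u_i)$ for $i=0,1,2,3$. As there are only four steps, all degrees and all constants remain absolute. From $F(u_i)-\G u_i=F(u_i)-F(u_{i-1})$ for $i\ge1$ and $u_{i+1}-u_i=\G^{-1}(F(u_i)-\G u_i)$, induction yields
\[
\norm{u_i}=O(\nu),\qquad \norm{F(u_i)-\G u_i}=O\left(\nu(\lambda/N)^i\right),\qquad 0\le i\le4 .
\]
For $u:=u_4$ the last quantity is $O(\lambda^6/N^5)=O(\nu^3)$. Together with \eqref{eq:trunc} this proves \eqref{eq:goal}.
\end{proof}

\subsection{Sharpness of the rates}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $f_0$ from Lemma~\ref{lem:level} and let $f_s(t,y):=f_0(t,y)+st$ with $0\le s\le\lambda$. Since $u$ has bounded degree, the gradient and Hessian of $f_s$ are $O(\lambda)$. We choose $\lambda:=c_0\beta$ with an absolute constant $c_0\le\lambda_0$ so small that both are bounded by $\beta$. Then $\delta_\lambda\ge c\delta$. The drift of $f_s$ is continuous. It is also $2\pi$-periodic in $t$, since adding a constant to the objective does not change the weights.

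\emph{Step 1: Tilting the valley.} The derivative of $\sum_np^{(n)}\xi_1^{(n)}$ with respect to $s$ is minus the variance of the numbers $\xi_1^{(n)}$ under the weights $p^{(n)}$. Hence
\[
\abs{\partial_sb_1}\le\E\sum_{n=1}^Np^{(n)}(\xi_1^{(n)})^2\le\sqrt3\,\norm{Np^{(1)}}_2\le C .
\]
For a small absolute constant $c_1>0$ and all $0\le s\le c_1\delta$, Lemma~\ref{lem:level} therefore gives
\begin{align}\label{eq:forward}
b_1(t,0)\ge c\delta\qquad\text{for all }t\in\R .
\end{align}
The remaining steps apply to both $s=0$ and $s=c_1\delta$.

\emph{Step 2: The drift points towards the axis.} We claim that $y\,b_2(t,y)<0$ for $y\ne0$. As $f_s$ is even in $y$, the function $b_2$ is odd in $y$, and we may assume $y>0$. Let $x=(t,y)$, $w:=e^{-f_s(x+\xi)}$ and $w':=e^{-f_s(x-\xi)}$. For the two sampling rules,
\[
b_2=N\,\E\left[\xi_2\frac w{w+Z}\right]\qquad\text{and}\qquad b_2=\frac N2\,\E\left[\xi_2\frac{w-w'}{w+w'+Z}\right],
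\]
respectively. Here $Z$ is the total weight of the remaining particles and is independent of $\xi$. It is positive in the first case and nonnegative in the second. Both quotients increase strictly in $w$, and the second decreases in $w'$. If $\xi_2>0$, then $\abs{y+\xi_2}>\abs{y-\xi_2}$. Replacing $\xi_2$ by $-\xi_2$ thus strictly increases $w$ and strictly decreases $w'$. Averaging over the sign of $\xi_2$ gives $b_2<0$.

\emph{Step 3: The iterates.} Let $y_k$ be the second coordinate of $x_k$. By \eqref{eq:second} and Step 2,
\[
\E[y_{k+1}^2\mid x_0,\dots,x_k]\le y_k^2-2\eta_k\abs{y_kb_2(x_k)}+C\eta_k^2 .
\]
We use the argument of Robbins and Siegmund \cite{robbins}. The process
\[
y_K^2+2\sum_{k<K}\eta_k\abs{y_kb_2(x_k)}+C\sum_{k\ge K}\eta_k^2
\]
is a nonnegative supermartingale and hence converges almost surely. It follows that $\sum_k\eta_k\abs{y_kb_2(x_k)}<\infty$ and that $y_k^2$ converges. If the limit were positive, then $\abs{y_kb_2(x_k)}$ would eventually be bounded away from zero, by Step 2, continuity and periodicity. This contradicts $\sum_k\eta_k=\infty$. Hence $y_k\to0$ almost surely.

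Continuity, periodicity and \eqref{eq:forward} now give $\liminf_kb_1(x_k)\ge c\delta$. For $s=0$ this proves the second claim. The martingale $\sum_{k<K}\eta_k(g_k-b(x_k))$ is bounded in $L^2$ and converges almost surely, so
\[
\liminf_{K\to\infty}\frac{\langle e_1,x_K\rangle}{t_K}\ge c\delta .
\]
Since $f_0$ is bounded, multiplying by $s=c_1\delta$ proves the first claim.
\end{proof}

The same example shows that neither a different potential nor a matrix-valued integrating factor of bounded condition can improve \eqref{eq:form}.

\begin{corollary}
Let $b$ be the drift of $f_0$ on $\R^2$. Suppose that $b=-P\nabla\Psi+r$, where $\Psi\in C^1(\R^2)$ is bounded from below and $P(x)$ is a symmetric matrix with $\kappa^{-1}\mathbb I\preceq P(x)\preceq\mathbb I$ for all $x$. Then $\sup\abs r\ge c\delta/\sqrt\kappa$.
\end{corollary}

\begin{proof}
On the axis $b=b_1e_1$ with $b_1\ge c\delta$. Put $\ell:=\langle e_1,P^{-1}e_1\rangle^{1/2}\ge1$. The Cauchy--Schwarz inequality for the scalar product defined by $P^{-1}$ gives
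\[
-\partial_t\Psi=\langle e_1,P^{-1}(b_1e_1-r)\rangle\ge\ell\left(\ell b_1-\sqrt\kappa\abs r\right).
\]
If $\sqrt\kappa\sup\abs r<c\delta$, the right-hand side is bounded below by a positive constant. Then $\Psi(t,0)\to-\infty$ as $t\to\infty$, a contradiction.
\end{proof}

\begin{remark}
For small $\beta$, antithetic sampling improves \eqref{eq:second} to $O(\beta^2(1+d/N))$, because only $D$ enters the numerator of $g_k$. Independent sampling with the centered weights $p^{(n)}-1/N$ achieves the same order. This follows from $Np^{(n)}-1=(V_n-\bar V)/(1+\bar V)$, where $\bar V$ is the sample mean of the $V_n$. Centering does not change the drift, so it reduces the variance while keeping the rate $\beta^{10}/N^6$.

If one is willing to change the drift, ascent can be removed entirely with the leave-one-out idea of \cite{mnih}. With $w_n:=e^{-f(x+\xi^{(n)})}$ we have $-\log(1-p^{(n)})=\log\sum_mw_m-\log\sum_{m\ne n}w_m$. For independent sampling the last term is independent of $\xi^{(n)}$. The weights $-\log(1-p^{(n)})$, which no longer sum to one, therefore have the exact gradient $\nabla\E\log\sum_mw_m$ as their drift.
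\end{remark}

\section{Conclusion and outlook}

We determined the order at which consensus hopping with finitely many particles stops being a gradient method. With independent samples, the first two orders of its bias only change the clock and the potential. What remains can raise the objective at a rate of order $\beta^{10}/N^6$, and no faster. With antithetic samples the rate is of order $\beta^6/N^4$. The gradient interpretation of CH in \cite{rbw} thus extends to finite ensembles much more accurately than the bias suggests.

These are worst-case statements. The extremal objectives depend on $N$ and $\beta$, and we have not optimized the constants. The sharp rates also require decaying step sizes. For constant steps, including $\eta_k=1$, Theorem~\ref{thm:upper}\,(ii) contains an additional term whose optimal order we do not know. Furthermore, the attacks in \cite{rbw} normalize the update and add momentum and a projection, none of which is covered here.

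A further open case is strong selection. Our upper bounds carry the factor $e^{C\beta^2}$ and give no smallness once $\beta^2$ is a large multiple of $\log N$. It would be interesting to find the rate of ascent across this transition, where the effective sample size drops from a power of $N$ to order one.

\end{document}
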